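# An Approximation Scheme for Total Weighted Completion Time with a Complete Multipartite Incompatibility Graph on Uniform Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scheduling on uniform machines when the jobs are divided into parts and no machine may serve two parts. Pikies, Turowski and Kubale gave 4-approximation algorithms for the total completion time in two cases: a fixed number of parts, and unit jobs. We give a randomized polynomial time approximation scheme for the total *weighted* completion time, with any number of parts and arbitrary processing times, weights and speeds. For a fixed number of parts we give a deterministic scheme. We also show that, when the number of parts is unbounded, there is no deterministic EPTAS unless FPT = W[1], even for unit weights.

**Index Terms:** job scheduling, uniform machines, incompatibility graph, total weighted completion time, approximation schemes, W[1]-hardness

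## I. Introduction

### A. An example application

A computing center owns servers of different speeds and receives tasks from several clients. For security reasons, two clients may never use the same server. The center has to divide the servers among the clients and schedule the tasks so that the average waiting time, weighted by priorities, is small. The two decisions interact: a client with a few long tasks needs a fast server, whereas a client with many short tasks can use several slow ones.

### B. Notation and the problem description

There are $n$ jobs, divided into nonempty *parts* $J_1,\dots,J_k$, and $m$ machines with speeds $s_1\ge\dots\ge s_m$. Job $j$ has length $p_j$ and weight $w_j$, and takes time $p_j/s_r$ on machine $r$. All these numbers are positive rationals. Jobs are not preempted, and jobs from different parts may not share a machine. The *cost* of a schedule is $\sum w_jC_j$, where $C_j$ is the completion time of $j$.

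We denote this problem by $Q|G=\textit{complete multipartite}|\sum w_jC_j$, and write $G=\textit{complete }k\textit{-partite}$ when $k$ is fixed. We may assume $k\le m\le n$, since $m<k$ is infeasible and only the $n$ fastest machines are needed.

The optimal cost is $\mathrm{OPT}$ and the input length is $|I|$. A PTAS finds a $(1+\epsilon)$-approximate solution in polynomial time for each fixed $\epsilon>0$. An EPTAS does so in time $f(\epsilon)|I|^{O(1)}$. We write $[d]=\{1,\dots,d\}$ and $x_+=\max\{x,0\}$. Operations and inequalities on vectors are coordinatewise.

### C. An overview of previous work

Without incompatibilities, $Q||\sum w_jC_j$ has a PTAS by Chekuri and Khanna [7] and an EPTAS by Epstein and Levin [8]. Incompatibility graphs were introduced by Bodlaender, Jansen and Woeginger [2]. Mallek et al. [3] considered complete bipartite graphs on uniform machines. Later work treats class constraints on identical machines [4], unions of cliques [5] and general bipartite graphs [6].

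The closest work is that of Pikies, Turowski and Kubale [1]; theorem numbers refer to its arXiv version. One of its two main results is a 4-approximation for $Q|G=\textit{complete }k\textit{-partite}|\sum C_j$ (Theorem 5). For unit jobs and unbounded $k$, it proves strong NP-hardness and gives another 4-approximation (Theorems 1 and 7). Its exact dynamic program for fixed $k$ (Theorem 4) applies to unit jobs. We know of no better ratio in either of the two approximated cases, and of no constant ratio when both $k$ and the job lengths are unrestricted. The other main result of [1] is a PTAS for the makespan of unit jobs, a criterion we do not consider.

We replace the ratio 4 by $1+\epsilon$, remove the restrictions on $k$ and on the job lengths, and allow weights. The scheme is randomized and runs in time $f(\epsilon)\,n^{O(\epsilon^{-7})}|I|^{O(1)}$ (Theorem 3). For fixed $k$ a simpler, deterministic scheme suffices (Theorem 2). Under the Exponential Time Hypothesis (ETH), the exponent for unbounded $k$ has to grow polynomially in $1/\epsilon$ (Theorem 1).

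Several tools come from earlier work:

- Theorem 1 starts from a cyclic form of Marx's grid tiling [14].
- Lemma 2 uses geometric grouping, familiar from bin packing [18].
- Lemma 8 adapts quasi-uniform sampling [9, 10].
- Lemma 6 uses color coding [11] with hashing modulo a prime [19]. It also uses a balanced recursion with guessed intermediate states, in the spirit of [12]. Shallow recursion trees are combined with packing constraints in [13], where the violation is polylogarithmic.

## II. Uniform machines

We begin with the limit on what can be achieved.

**Theorem 1.** *Unless FPT = W[1], the problem $Q|G=\textit{complete multipartite}|\sum C_j$ has no deterministic EPTAS. Under ETH it has no deterministic scheme with running time $f(\epsilon)|I|^{O(\epsilon^{-1/7})}$.*

*Proof.* We reduce from finding a clique of size $\kappa$ in a graph with $N$ vertices. This problem is W[1]-hard [16], and under ETH it has no $f(\kappa)N^{o(\kappa)}$ algorithm [15]. By adding universal vertices, assume that $\kappa\ge3$ is odd. The notation below is local to this proof.

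Let $h=\lceil\log_2\kappa\rceil+4$ and $L=2\kappa^2h$. Let $P$ be the least positive multiple of $L$ with $hP\ge4\log_2N$. Give each vertex $u$ a word $c(u)$ of $P$ symbols, each of $h$ bits, so that any two words differ in at least $P/2$ symbols. A greedy choice succeeds, because each chosen word excludes at most $2^P2^{hP/2}\le2^{3hP/4}$ words.

*Tiles.* Consider the torus with cells $\mathbb Z_\kappa^2$, and call its $2\kappa^2$ edges *wires*. A *tile* is a cell $(i,j)$ with a pair of vertices $(u,v)$, equal if $i=j$ and adjacent otherwise. If there are fewer than $\kappa^2$ tiles, there is no clique. A tile writes $c(u)$ on the wire to $(i,j+1)$ and its bitwise complement on the wire to $(i,j-1)$. It does the same with $c(v)$ on the wires to $(i+1,j)$ and $(i-1,j)$.

Number the pairs (wire $e$, bit index $t$) by $\mathrm{pos}(e,t)\in[L]$. Represent a tile by a $2P\times L$ zero-one matrix. Writing $x\in\{0,1\}$ as bit $t$ of symbol $p$ on wire $e$ puts a 1 in row $2p-x$ and column $\mathrm{pos}(e,t)+p$, taken cyclically in $[L]$. These matrices have three properties.

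(a) Every column of a tile has $4hP/L=2P/\kappa^2$ ones.

(b) A clique gives $\kappa^2$ tiles that sum to the all-ones matrix.

(c) If there is no clique, the sum of any $\kappa^2$ tiles has at least $P/2$ rows that are not all-ones.

The first two are immediate. For (c), a wire that is not written exactly twice spoils one of the rows $2p-1,2p$ for every $p$. If every wire is written twice, then every cell is used once, since the torus is connected and not bipartite. As there is no clique, some wire then carries $c(u)$ and the complement of $c(u')$ with $u\ne u'$. This spoils a row for at least $P/2$ values of $p$.

*The instance.* Let $Z=384L^3$. For each row $b$ and column $\ell$, create $Z^b$ machines of speed $1/(2^b(L+\ell))$. Each tile becomes a part. For each 1 in position $(b,\ell)$, the part has $Z^b$ jobs of length $(L+1-\ell)/(2Z)^b$. Add *fast* machines, $\kappa^2$ fewer than there are tiles. They are so fast that running every part on its own such machine would cost at most $1/16$ in total. Since $\log Z=O(h)$, the construction takes time $2^{O(hP)}=f(\kappa)N^{O(1)}$.

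Put $G(X)=\sum_{r=1}^X(L+\min\{r,L+1\})$ and
$$C_0=2P\sum_{\ell=1}^LG(\ell)=2P\sum_{\ell=1}^L(L+\ell)(L+1-\ell)\le4PL^3 .$$
If there is a clique, give each job of the tiles from (b) its own machine of the same position $(b,\ell)$. Put the other parts on fast machines. The cost is at most $C_0+1/16$.

Suppose there is no clique. In any schedule, some $\kappa^2$ parts use no fast machine. Let $x$ be the sum of their matrices, and let $X_{b\ell}=\sum_{\ell'\le\ell}x_{b\ell'}$. A job that is $r$-th from the end on a machine of speed $s$ occupies a *slot* of value $r/s$. It contributes its length times this value to the cost.

Fix $b$ and measure values in units of $2^b$. On the machines that are not fast, the slots of value below $2L+1$ are of two kinds:

- $Z^b$ slots of each value $L+1,\dots,2L$, on machines of row $b$;
- at most $\sum_{b'<b}LZ^{b'}2^{b-b'+1}\le8LZ^{b-1}$ slots on machines of earlier rows.

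Hence any $XZ^b$ slots on these machines have total value at least $Z^b(G(X)-24L^2/Z)$.

A job in column $\ell'$ has length $\sum_{\ell=\ell'}^L(2Z)^{-b}$. So the jobs of row $b$ in our $\kappa^2$ parts contribute at least $\sum_\ell(G(X_{b\ell})-24L^2/Z)$. For $\ell\in[L]$ and integers $X\ge0$,
$$G(X)\ge G(\ell)+(L+\ell+\tfrac12)(X-\ell)+\tfrac12|X-\ell| .$$
By (a), the linear terms cancel in the sum over $b$. By (c), the cost is therefore at least $C_0+P/4-48PL^3/Z=C_0+P/8$.

A scheme run with $\epsilon=1/(100L^3)$ distinguishes the two cases. Since $1/\epsilon=O(\kappa^6\log^3\kappa)$, both claims follow. ∎

The same reduction applies to randomized schemes, under the randomized versions of the two hypotheses.

### A. A scheme for a fixed number of parts

From now on, $1/\epsilon\ge4$ is an integer and $n\ge1/\epsilon$; smaller instances are solved by enumeration. It suffices to obtain the ratio $1+O(\epsilon)$. All constants hidden in $O(\cdot)$ are absolute.

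A *bundle* is a nonempty subset of a part. Its *mass* $a(B)$ is its optimal cost on one machine of speed 1. Put $A_i=a(J_i)$ and $R=n^6$.

**Lemma 1.** *For disjoint bundles $B,B'$ of one part, $\sqrt{a(B\cup B')}\le\sqrt{a(B)}+\sqrt{a(B')}$.*

*Proof.* By Smith's rule [17],
$$a(B)=\frac12\sum_{j\in B}w_jp_j+\frac12\int_0^\infty\Big(\sum_{j\in B:\,p_j/w_j>t}w_j\Big)^2dt .$$
Thus $\sqrt{a(B)}$ is a Euclidean norm of the indicator vector of $B$, and the triangle inequality applies. ∎

A *splitting* of a part is a partition of it into bundles. A *plan* consists of one splitting of each part, with at most $m$ bundles in total. It is best to place the $r$-th heaviest bundle of a plan on machine $r$. Let $W(q)=\sum_{r\le q}1/s_r$, and let $\nu(t)$ be the number of bundles of mass greater than $t$. The cost of the plan is then
$$\int_0^\infty W(\nu(t))\,dt, \tag{1}$$
and $\mathrm{OPT}$ is the least cost of a plan.

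**Lemma 2.** *In time $f(\epsilon)n^{O(1/\epsilon)}|I|^{O(1)}$ one can compute, for each part $J_i$, a list of $n^{O(1/\epsilon)}$ splittings with all masses in $[A_i/R,A_i]$, with the following property. For any sets of parts and machines that admit a schedule, some plan made of listed splittings is within a factor $1+O(\epsilon)$ of their optimum.*

*Proof.* Let $\varphi(r)=r+\lfloor\epsilon(r-1)\rfloor$, $r_1=1$ and $r_{g+1}=\varphi(r_g)+1$. The *groups* $[r_g,\varphi(r_g)]$ grow geometrically, so $O(\epsilon^{-1}\log n)$ of them cover $[n]$.

Call a nonincreasing sequence of at most $n$ speeds *regular* if it is constant on each group and its entries are $(1+\epsilon)^{-c}$ with integers $0\le c\le\lceil3\log_{1+\epsilon}n\rceil$. There are $n^{O(1/\epsilon)}$ regular sequences.

For each of them, compute a $(1+\epsilon)$-approximate schedule of $J_i$ alone, using the EPTAS for $Q||\sum w_jC_j$ [8]. Let $a$ be the largest mass of a bundle in this schedule. Merge every bundle of mass below $(\epsilon/n)^2a$ into the heaviest one, and list the resulting splitting. By Lemma 1, the merging multiplies the largest mass by at most $(1+\epsilon)^2$, and $A_i\le n^2a$. So all remaining masses are at least $A_i/R$.

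Suppose that in an optimal schedule $J_i$ has bundles of masses $a_1\ge a_2\ge\cdots$ on machines of speeds $\sigma_1\ge\sigma_2\ge\cdots$, at cost $C$. We modify this in three steps.

1. Move the jobs from machines slower than $\sigma_1/n^3$ to the first machine. By Lemma 1, their union has mass at most $n\cdot\sigma_1C/n^3\le\epsilon^2\sigma_1C$. Since $a_1\le\sigma_1C$, the cost grows by at most $3\epsilon C$.
2. For an offset $\rho\in[1/\epsilon]$, merge bundle $j+1$ into bundle $j$ whenever $j\equiv\rho\pmod{1/\epsilon}$. Each merger multiplies the mass of bundle $j$ by at most 4. For the best $\rho$, the cost grows by a factor of at most $1+3\epsilon$.
3. The $r$-th surviving bundle originally had an index of at least $\varphi(r)$. If $r$ lies in group $g$, give this bundle the speed $\sigma_{\varphi(r_g)}$. This is at least its previous speed and at most $\sigma_r$. Round this speed down to the form $\sigma_1(1+\epsilon)^{-c}$.

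The new speeds form a regular sequence scaled by $\sigma_1$, the $r$-th of them is at most $\sigma_r$, and the cost is $(1+O(\epsilon))C$. Hence the splitting listed for this sequence costs $(1+O(\epsilon))C$ on the machines that $J_i$ used. Sum over the parts. ∎

**Theorem 2.** *There is a deterministic PTAS for $Q|G=\textit{complete }k\textit{-partite}|\sum w_jC_j$, with running time $f(\epsilon)n^{O(k/\epsilon)}|I|^{O(1)}$.*

*Proof.* Evaluate every plan made of listed splittings and return the best. ∎

### B. A randomized PTAS for an arbitrary number of parts

It remains to choose among the listed splittings without trying all combinations. Call a set of parts *narrow* if its values $A_i$ differ by a factor of at most $R$. In subinstances, $n$ and $R$ keep their original values. The scheme is outlined below.

> **Algorithm 1.**
> 1. Compute the lists of splittings (Lemma 2).
> 2. Group the parts into narrow blocks, and list ways of dividing the machines between neighboring blocks (Lemma 4).
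> 3. For each block and each listed set of machines, guess bounds on the numbers of bundles of each mass. Select splittings that nearly meet these bounds (Lemma 6), and merge the surplus bundles into others (Lemma 7).
> 4. Combine the schedules of the blocks along a shortest path (Lemma 5).

#### 1) Checkpoints

Fix $q\ge1$ consecutive machines. Define $W$ for them alone, and extend it linearly between integers. It is increasing and convex. Let $h=\lceil\log_{1+\epsilon}(R^2/\epsilon)\rceil=O(\epsilon^{-1}\log n)$. For $0\le r\le h$, put
$$q_r=W^{-1}\big((1+\epsilon)^{r-h}W(q)\big),\qquad Q_r=\lfloor q_r\rfloor .$$
For an integer $0\le z\le q$, let $r$ be the least index with $z\le Q_r$, and define $z^+=Q_{\min\{r+1,h\}}$. The map $z\mapsto z^+$ is nondecreasing, and $z\le z^+\le q$.

**Lemma 3.** *If $q$ bundles have masses in $[a,R^2a]$, then $\int_0^{R^2a}W(\nu(t)^+)\,dt$ is at most $1+4\epsilon$ times their cost (1).*

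*Proof.* If the index $r$ of $z$ is positive, then $z>q_{r-1}$, so $W(z^+)\le(1+\epsilon)^2W(z)$. Otherwise $W(z^+)\le(1+\epsilon)\epsilon W(q)/R^2$. Integrate the sum of these two bounds, and note that the cost is at least $aW(q)$. ∎

#### 2) Reduction to narrow instances

**Lemma 4.** *For any $q$ consecutive machines, one can list $n^{O(1/\epsilon)}$ red-blue colorings with the following property. Take any $q$ red or blue bundles whose masses differ by a factor of at most $R^2$. For some listed coloring, they can be placed on distinct machines of their own colors at a cost of at most $1+4\epsilon$ times (1).*

*Proof.* Let $u_r$ and $v_r$ count the red and the blue bundles among the $Q_r$ heaviest. For $r<h$, put $g_r=Q_{r+1}-Q_r+1$. Round $u_r$ up to a multiple $\hat u_r$ of $g_r$, and let $\hat v_r=Q_{r+1}-\hat u_r$. Then $\hat v_r\ge v_r$. Put $\hat u_h=u_h$ and $\hat v_h=q-u_h$.

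Let $\bar u_r=\min_{t\ge r}\hat u_t$ and $\bar v_r=\min_{t\ge r}\hat v_t$. These sequences are nondecreasing, with $\bar u_r\ge u_r$ and $\bar v_r\ge v_r$. Color the machines from the fastest: $\bar u_0$ red, $\bar v_0$ blue, $\bar u_1-\bar u_0$ red, $\bar v_1-\bar v_0$ blue, and so on. Place the bundles of each color in order of nonincreasing mass.

The $Q_r$ heaviest bundles land on the first $\bar u_r+\bar v_r\le Q_{\min\{r+1,h\}}$ machines. So the $z$ heaviest land on the first $z^+$ machines, and Lemma 3 bounds the cost.

The coloring is determined by $\hat u_0,\dots,\hat u_h$, so we count these sequences. Concavity of $W^{-1}$ gives $q_{r+1}-q_r\le(1+\epsilon)(q_r-q_{r-1})$. Hence $g_r\le2g_{r-1}+2\le4g_{r-1}$ for $0<r<h$. Also
$$\hat u_{r-1}-g_{r-1}<\hat u_r<\hat u_{r-1}+g_{r-1}+g_r .$$
Given $\hat u_{r-1}$, this leaves at most $2g_{r-1}/g_r+2\le10g_{r-1}/g_r$ choices for $\hat u_r$. The product telescopes, so there are at most $(q+1)^310^h$ sequences. We list those for which all $\hat u_r$ and $\hat v_r$ are nonnegative. ∎

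**Lemma 5.** *Suppose an algorithm finds a $(1+O(\epsilon))$-approximate schedule for each narrow instance with probability at least $1/4$. Then $n^{O(1/\epsilon)}|I|^{O(1)}$ calls to it give such a schedule for any instance with probability at least $3/4$.*

*Proof.* Let *block* $\beta$ consist of the parts with $R^{\beta-1}<A_i\le R^\beta$. Every block is narrow, and the indices of the nonempty blocks lie in a range of length $|I|^{O(1)}$.

Take the plan from Lemma 2. Its bundles with masses in $(R^{\beta-1},R^\beta]$ occupy an interval $M_\beta$ of machines, possibly empty. Each of them belongs to block $\beta+1$ (red) or to block $\beta$ (blue). Apply Lemma 4 in every interval. This multiplies the cost by at most $1+4\epsilon$. Block $\beta$ then uses the blue machines of $M_\beta$ and the red machines of $M_{\beta-1}$.

Build a layered graph. A node in layer $\beta$ is a choice of $M_\beta$ together with a listed coloring; an empty interval retains its position. An arc leads to a node of layer $\beta-1$ whose interval starts immediately after $M_\beta$. The two nodes determine the machines of block $\beta$. The length of the arc is the cost of the best schedule found for this block on these machines. It is zero for an empty block and infinite if no schedule is found.

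Every path of finite length through all layers gives a feasible schedule. Repeating each call $O(\log n)$ times makes the calls on the path described above succeed together with probability at least $3/4$. We return a shortest path. ∎

#### 3) Narrow instances

We reduce a narrow instance to the following *selection problem*. Each of $k$ parts has its own list of *options*. An option $o$ has a *level* in $[d]$ and a rational *load* $v(o)\in\mathbb R^d_{\ge0}$. Let $\chi_\ell(o)=1$ if the level of $o$ is at least $\ell$, and $\chi_\ell(o)=0$ otherwise. A *selection* contains one option of each part. The maps $\chi$ and $v$ extend additively to sets of options.

Given rational weights $\omega_\ell\ge0$ with $\sum_\ell\omega_\ell\le1$, write $\|x\|^2=\sum_\ell\omega_\ell x_\ell^2$.

**Lemma 6.** *Let $1/\eta$ be a positive integer, $d\ge\log_2k$ and $c\in\mathbb Z^d$. Suppose that some selection $S^*$ has $\chi(S^*)\le c$ and $v(S^*)\le\mathbf 1$. Then, with probability at least $1/2$, one can find a selection $S$ with*
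$$\chi(S)\le c\qquad\text{and}\qquad\|(v(S)-\mathbf 1)_+\|=O(\eta).$$
*The running time is $2^{O(d/\eta^2)}$ times a polynomial in the input length.*

The constraints on $\chi$ are met exactly. This is needed because every part must receive a machine, and the next available machine may be extremely slow. We prove Lemma 6 in Subsection 5, and first show how it is used.

**Lemma 7.** *Given the lists of Lemma 2, a $(1+O(\epsilon))$-approximate schedule for a narrow instance can be found with probability at least $1/4$ in time $n^{O(\epsilon^{-7})}|I|^{O(1)}$.*

*Proof.* Let $\eta=\epsilon^3$, $d=\lceil\log_{1+\epsilon}R^2\rceil$ and $\alpha_\ell=(1+\epsilon)^\ell\min_iA_i/R$. The *level* of a listed bundle $B$ is the least $\ell\ge1$ with $a(B)\le\alpha_\ell$. It is at most $d$, and $\alpha_\ell\le(1+\epsilon)a(B)$.

In each splitting, call one heaviest bundle the *leader* and the others *followers*. Fix the plan from Lemma 2. Let it have $q$ bundles, of which $\nu_\ell$ have level at least $\ell$. Let $f^*_\ell$ be its number of followers of level exactly $\ell$.

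*Guessing the levels of the machines.* Using the checkpoints of the first $q$ machines, put $b_\ell=\nu_\ell^+$. This sequence is monotone, so there are at most $m2^{d+h}$ possibilities for it. For $r\le q$, let $L(r)=\max\{\ell:r\le b_\ell\}$. Lemma 3, applied to the masses rounded up to the values $\alpha_\ell$, gives
$$\hat C:=\sum_{r\le q}\frac{\alpha_{L(r)}}{s_r}\le(1+O(\epsilon))\,\mathrm{OPT}.$$

*Guessing quotas.* We need nonnegative integers $y_\ell$ with
$$\sum_{t\ge\ell}y_t\le\sum_{t\ge\ell}f^*_t,\qquad f^*_\ell\le(1+\eta)^2y_\ell . \tag{2}$$
Start with $z_{d+1}=y_{d+1}=0$. For $\ell=d,\dots,1$, put $z_\ell=f_\ell^*+z_{\ell+1}-y_{\ell+1}$. If $z_\ell=0$, set $y_\ell=0$ and $i_\ell=-1$. Otherwise set $i_\ell=\lfloor\log_{1+\eta}z_\ell\rfloor$ and $y_\ell=\lceil(1+\eta)^{i_\ell-1}\rceil$. Then $y_\ell\le z_\ell\le(1+\eta)^2y_\ell$, which implies (2).

Moreover, $z_{\ell-1}\ge z_\ell-y_\ell\ge\eta z_\ell/2-1$. So $z_{\ell-1}\ge\eta z_\ell/4$ unless $z_\ell<4/\eta$. In both cases $i_{\ell-1}\ge i_\ell-O(\eta^{-2})$. All $i_\ell$ are $O(d/\eta)$, so this sequence has total variation $O(d/\eta^2)$. Hence there are $2^{O(d/\eta^2)}$ possibilities for $y$.

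We try all pairs $(b,y)$ and keep the best schedule found. Consider the correct pair.

*Selecting splittings.* The options of a part are its listed splittings that have no follower at a level with $y_\ell=0$. The level of an option is that of its leader. Its load $v_\ell$ is its number of followers of level $\ell$ divided by $(1+\eta)^2y_\ell$, or zero if $y_\ell=0$. Put $c_\ell=b_\ell-\sum_{t\ge\ell}y_t$. By (2), the fixed plan satisfies the hypothesis of Lemma 6.

Let $\rho=1-\epsilon/4\ge(1+\epsilon)^{-1/2}$ and $\Gamma=1/(1-\rho)=4/\epsilon$. Define
$$\omega_\ell=\frac1{\Gamma\hat C}\sum_{r:\,L(r)\ge\ell}\rho^{L(r)-\ell}\,\frac{\alpha_{L(r)}}{s_r}.$$
These weights sum to at most 1. Apply Lemma 6, and let the resulting selection $S$ have $f_\ell$ followers of level $\ell$. Put $e_\ell=(f_\ell/y_\ell-1)_+$, or zero if $y_\ell=0$. Then $e_\ell\le3\eta+4(v_\ell(S)-1)_+$, so $\|e\|=O(\eta)$.

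*Building the schedule.* Create $y_\ell$ empty *seats* of level $\ell$. Place the leaders and the seats on machines $1,2,\dots$ in order of nonincreasing level. At most $b_\ell$ of them have level at least $\ell$, so the one on machine $r$ has level at most $L(r)$.

If $f_\ell\le y_\ell$, each follower of level $\ell$ gets a seat. Otherwise let $\lambda=f_\ell/y_\ell=1+e_\ell$. Number these followers $0,\dots,f_\ell-1$, keeping those of each part consecutive, and draw $U$ uniformly from $[0,f_\ell)$. For $0\le j<y_\ell$, seat $j$ gets follower $\lfloor U+j\lambda\rfloor\bmod f_\ell$. These followers are distinct, and they depend only on $\lfloor y_\ell U\rfloor$.

Every other follower of level $\ell$ joins the nearest earlier seated follower of its own part in this numbering. If there is none, it joins its leader. The schedule is feasible.

Let $Z_{r\ell}$ count the unseated followers of level $\ell$ that go to machine $r$. We claim that
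$$Z_{r\ell}\le\lceil e_\ell\rceil,\qquad\Pr[Z_{r\ell}\ge1]\le e_\ell .$$

- For seat $j$ of level $\ell$, the count is at most $\lfloor U+(j+1)\lambda\rfloor-\lfloor U+j\lambda\rfloor-1$. This is at most $\lceil e_\ell\rceil$ and has mean $e_\ell$.
- For a leader, the count is at most $\lfloor V\rfloor$. Here $V$ is the cyclic distance from the first follower of its part to the next point $U+j\lambda$, and it is uniform in $[0,\lambda)$.

The claim follows, and it gives $\mathbb E Z_{r\ell}^2\le e_\ell+4e_\ell^2$.

By Lemma 1, the Cauchy–Schwarz inequality and $Z_{r\ell}\le Z_{r\ell}^2$, the mass on machine $r$ is at most
$$\alpha_{L(r)}\Big(1+\sum_{\ell\le L(r)}\rho^{L(r)-\ell}Z_{r\ell}\Big)^2\le\alpha_{L(r)}\Big(1+2\Gamma\sum_{\ell\le L(r)}\rho^{L(r)-\ell}Z_{r\ell}^2\Big).$$
So the cost is at most $\hat C$ plus a nonnegative term whose expectation is at most
$$2\Gamma^2\hat C\sum_\ell\omega_\ell(e_\ell+4e_\ell^2)\le2\Gamma^2\hat C\,(\|e\|+4\|e\|^2)=O(\epsilon)\hat C .$$
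Markov's inequality gives the claimed probability. Finally, $2^{O(d/\eta^2)}=n^{O(\epsilon^{-7})}$. ∎

#### 4) Rounding a fractional selection

A *fractional selection* $x$ assigns nonnegative values to the options, with sum 1 in every list. We extend $\chi$ and $v$ to it linearly. The next lemma is used only in the analysis.

**Lemma 8.** *There is an absolute constant $K$ with the following property. For every fractional selection $x$, there is a random selection $S$ such that $\chi(S)\le\lceil\chi(x)\rceil$ always holds, and for all distinct options $o,o'$,*
$$\Pr[o\in S]\le Kx_o,\qquad\Pr[o,o'\in S]\le Kx_ox_{o'} .$$

*Proof.* Let $j_0$ be a large absolute constant. For large $j_1>j_0$, choose a fractional selection $x'\le2x$ with values in $2^{-j_1}\mathbb Z$ and $\chi(x')\le\chi(x)+\frac14\mathbf 1$. Put $2^{j_1}x'_o$ tokens on each option $o$. A token has the level of its option.

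Stage $j$, for $j=j_1,\dots,j_0+1$, reduces the number of tokens of each part from $2^j$ to $2^{j-1}$. Pair the tokens within each part. A pair with levels $\tau\le\tau'$ has the interval $\{\tau+1,\dots,\tau'\}$. Order all pairs by nonincreasing length of their intervals.

Let $\beta=2^{-j/4}$. Each pair gets an independent coin, equal to $+1$ with probability $\frac12-\beta$ and to $-1$ otherwise. A pair is *blocked* if, for some $\ell$ in its interval, the coins of the earlier pairs whose intervals contain $\ell$ sum to at least $2^{j/2}$. A pair keeps its higher token if its coin is $+1$ and it is not blocked. Otherwise it keeps the lower token. Ties between the two tokens are broken beforehand.

*Counts.* Fix $\ell$, and consider the pairs whose intervals contain $\ell$. Those keeping the higher token outnumber the others by at most $2^{j/2}+1$. To see this, apply the definition of blocking to the last one that keeps its higher token.

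Thus the number of tokens of level at least $\ell$, divided by the number of tokens per part, grows in stage $j$ by at most $(2^{j/2}+1)2^{-j}$. For large $j_0$ these increments sum to less than $1/2$. At the end, each part takes an option of lowest level among those holding its tokens. Then $\chi(S)\le\chi(x)+\frac34\mathbf 1$, and integrality gives $\chi(S)\le\lceil\chi(x)\rceil$.

*Probabilities.* Fix a pair and its interval. Every earlier interval that meets it contains one of its endpoints. Divide these intervals into those that contain the left endpoint and the rest. In either class, the subfamilies containing a point $\ell$ of the fixed interval are nested as $\ell$ varies. Hence at most $r+1$ sets of $r$ earlier pairs occur in the definition of blocking.

By Hoeffding's inequality, the pair is blocked with probability at most
$$\sum_{r\ge1}(r+1)e^{-(2^{j/2}+2\beta r)^2/(2r)}\le e^{-2/\beta}\sum_{r\ge1}(r+1)e^{-2\beta^2r}\le\beta,$$
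provided $j_0$ is large. So, given the earlier stages, a token survives with probability at most $\frac12(1+4\beta)$. Two tokens of different parts both survive with probability at most $(\frac12+\beta)^2+2\beta\le\frac14(1+16\beta)$.

The product $\prod_j(1+16\cdot2^{-j/4})$ converges. Multiplying over the stages and summing over tokens, or pairs of tokens, gives both bounds. Two options of the same part are never both selected. ∎

#### 5) Solving the selection problem

*Proof of Lemma 6.* We first find a base selection that is close to a good one, and then search for the correction.

Replace $\omega_\ell$ by $(\omega_\ell+1/d)/2$. This weakens the guarantee by a factor of at most $\sqrt2$. For $x\ge0$ write $|x|=\sum_\ell\omega_\ell x_\ell$; now $\|x\|_1\le2d|x|$, where $\|\cdot\|_1$ is the unweighted norm.

Delete the options having a load entry above 1, and round all entries down to multiples of $\eta/k$. The load of a selection changes by at most $\eta$ in each coordinate. Add to each list a *dummy* option of level $d+1$ and load zero. Extend $\chi$ to $d+1$ coordinates and put $c_{d+1}=0$. A selection with $\chi\le c$ then contains no dummy.

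Call an option *light* if $|v(o)|\le\eta^2/d$. Let $E$ be the set of parts whose option in $S^*$ is not light, and let $S^*_E$ be the set of these options. Then $|E|\le D:=d/\eta^2$. Put
$$c'=c-\chi(S^*_E),\qquad u^*=v(S^*)-v(S^*_E).$$
The algorithm does not know $E$, $c'$ or $u^*$.

**Step 1: a linear program with a random right-hand side.** Let $P(\gamma,u)$ be the polytope of fractional selections of light options with $\chi(x)\le\gamma$ and $v(x)\le u$. If it is nonempty, let $x(\gamma,u)$ be its lexicographically least point. This is a vertex, computable in polynomial time.

Let $\Omega$ be the set of pairs $(\gamma,u)$ such that:

- $\gamma=c-\chi'+\chi''$, where each of $\chi',\chi''$ is the sum of the vectors $\chi$ of a multiset of at most $D$ levels;
- $u\in(\eta/k)\mathbb Z_{\ge0}^d$ and $\|u\|_1\le4d$.

Then $|\Omega|\le4^{D+d+1}(5ek/\eta)^d$. Call a pair *good* if $x(\gamma,u)$ exists, is integral on $E$, and its restriction $x'$ to the other parts satisfies
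$$\chi(x')\le c',\qquad v(x')\le u^*+\eta\mathbf 1 . \tag{3}$$

*Claim: there are at least $(k+1)^d$ good pairs.*

Take any $u'\in u^*+\{0,\eta/k,\dots,\eta\}^d$. Consider the fractional selections of light options for the parts outside $E$ with $\chi\le c'$ and $v\le u'$. This polytope contains the restriction of $S^*$. Let $x'$ be its lexicographically least point.

Give the $j$-th variable the cost $\delta^j$. For sufficiently small $\delta>0$, the lexicographically least point is the unique cheapest point in each of the finitely many nonempty polytopes considered in this step.

By linear programming duality, there are nonnegative multipliers for the inequalities $\chi\le c'$ and $v\le u'$ with two properties. They vanish on the inequalities that are slack at $x'$. In each list, $x'$ uses only light options of least *adjusted cost*, which is the cost of the option plus its entries of $\chi$ and $v$ weighted by the multipliers.

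For each $i\in E$, choose a light option $o_i$ of least adjusted cost. One exists because the dummy is light. Set
$$\gamma=c'+\sum_{i\in E}\chi(o_i),\qquad u=u'+\sum_{i\in E}v(o_i).$$
We have $\|u\|_1\le2d+2d\cdot D\eta^2/d=4d$, so $(\gamma,u)\in\Omega$. Together with the options $o_i$, the point $x'$ lies in $P(\gamma,u)$ and has the same slacks as before. The same multipliers prove it optimal, so it equals $x(\gamma,u)$. Hence $(\gamma,u)$ is good.

The pair $(\gamma,u)$ determines $x(\gamma,u)$, hence the options $o_i$, and hence $u'$. Different vectors $u'$ thus give different pairs, which proves the claim.

A uniformly random pair in $\Omega$ is therefore good with probability $2^{-O(d/\eta^2)}$. We draw $2^{O(d/\eta^2)}$ pairs, so that one is good with probability at least $1/2$. The steps below are carried out for each pair with a nonempty polytope. Fix a good pair, and let $x=x(\gamma,u)$.

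**Step 2: the base selection.** Let $F$ be the set of parts on which $x$ is not integral. As $x$ is a vertex, $|F|\le2d+1$. Also $F\cap E=\emptyset$. The *base selection* $H$ takes the dummy on $F$ and agrees with $x$ elsewhere.

Let $x_F$ be the restriction of $x$ to $F$, and let $\mu=v(x_F)$. Then $\mu\le2\cdot\mathbf 1$ and $|\mu|\le3\eta^2$. Lemma 8, applied to $x_F$, gives a random selection $S_F$ of light options for $F$. Since load entries are at most 1,
$$\mathbb E\|v(S_F)\|^2\le K\sum_\ell\omega_\ell(\mu_\ell^2+\mu_\ell)\le9K\eta^2 .$$
Fix an outcome satisfying this bound. Let $S^\circ$ agree with $S^*$ on $E$, with $S_F$ on $F$, and with $H$ elsewhere. By (3) and the integrality of $c'$,
$$\chi(S^\circ)\le c,\qquad\|(v(S^\circ)-\mathbf 1)_+\|=O(\eta). \tag{4}$$

Regard an option $o$ of part $i$ as a replacement for the option $H_i$ of the base. Define two additive quantities:

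- $g(o)\in\mathbb Z^{2d+2}_{\ge0}$ is the concatenation of the unit vectors indicating the levels of $o$ and $H_i$;
- $z(o)=(v(o),v(H_i))\in\mathbb R^{2d}_{\ge0}$.

On $\mathbb R^{2d}$ we use the weights $(\omega,\omega)$ for $|\cdot|$, $\|\cdot\|$ and the inner product. The *size* of a set $T$ of options is $\|g(T)\|_1+\|z(T)\|_1$.

Let $T^\circ$ consist of the options of $S^\circ$ on $E\cup F$. It has at most $D+2d+1\le4D$ elements. All options of $H$ and $S_F$ are light, so $|z(T^\circ)|\le2+6\eta^2\le8$. Its size is therefore at most $M:=24D$.

It suffices to find a set $T$ of options of distinct parts with
$$g(T)=g(T^\circ),\qquad\|z(T)-z(T^\circ)\|=O(\eta). \tag{5}$$
Indeed, substituting $T$ into $H$ gives a selection with the same $\chi$ as $S^\circ$ and a load within $O(\eta)$ of $v(S^\circ)$. This selection also satisfies (4).

**Step 3: finding the correction.** Give the options of part $i$ the color $i\bmod p$, where $p$ is a prime. The product of the pairwise differences of the indices in $E\cup F$ is at most $k^{8D^2}\le2^{8dD^2}$. So for one of the first $8dD^2+1$ primes, the elements of $T^\circ$ have distinct colors. We try all these primes; each is at most $(d/\eta)^{O(1)}$.

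Put
$$\delta_j=\eta^2(2/3)^j,\qquad\kappa_j=(j+1)^{-2},\qquad\lambda_j=1+3\sum_{t<j}\kappa_t<6 .$$
A *label of depth $j$* is a triple $(X,g,\zeta)$. Here $X$ is a possibly empty interval of colors, $g\in\mathbb Z_{\ge0}^{2d+2}$, $\zeta\in\delta_j\mathbb Z_{\ge0}^{2d}$, and $\|g\|_1,\|\zeta\|_1\le M2^{-j}$.

A set $T^*$ *fits* this label if its elements have distinct colors in $X$, its size is at most $M2^{-j}$, $g(T^*)=g$, and $\zeta$ is $z(T^*)$ rounded down to multiples of $\delta_j$. Each coordinate of the rounding error is at most $\delta_j$ and at most the corresponding coordinate of $z(T^*)$. Therefore
$$\|z(T^*)-\zeta\|^2\le\delta_j|z(T^*)| . \tag{6}$$

> **Algorithm 2.** $\mathrm{Find}((X,g,\zeta),\pi)$, for a label of depth $j$ and $\pi\in\mathbb R^{2d}$.
> 1. If $g=0$, return $\emptyset$.
> 2. For each color $\theta\in X$ and each pair of labels $(X_1,g_1,\zeta_1)$, $(X_2,g_2,\zeta_2)$ of depth $j+1$, where $X_1$ and $X_2$ are the colors of $X$ below and above $\theta$:
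>    - compute $T_1=\mathrm{Find}((X_1,g_1,\zeta_1),\pi)$;
>    - put $\pi_2=\pi+2(\lambda_j+2\kappa_j)(z(T_1)-\zeta_1)$;
>    - compute $T_2=\mathrm{Find}((X_2,g_2,\zeta_2),\pi_2)$;
>    - for each option $o$ of color $\theta$ with $g_1+g_2+g(o)=g$, record $T_1\cup T_2\cup\{o\}$.
>
>    If a recursive call fails, skip that iteration.
> 3. Return a recorded set that minimizes $\Phi(T)=\langle\pi,z(T)\rangle+(\lambda_j+\kappa_j)\|z(T)-\zeta\|^2$. Fail if none was recorded.

A returned set has distinct colors in $X$ and satisfies $g(T)=g$. Let $\sigma_j=108\sum_{t\ge j}\delta_t/\kappa_t$, so that $\sigma_0=O(\eta^2)$.

*Claim: if $T^*$ fits a label of depth $j$, then for every $\pi$ the call succeeds, and its result $T$ satisfies*
$$\langle\pi,\Delta\rangle+\lambda_j\|\Delta\|^2\le\sigma_j|z(T^*)|,\qquad\text{where }\Delta=z(T)-z(T^*). \tag{7}$$

We use induction on the number of elements of $T^*$. If $T^*$ is empty, then so is $T$, and (7) holds.

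Otherwise, order $T^*$ by color and take a weighted median $o^*$. The sets $T_1^*$ and $T_2^*$ of elements before and after it each have at most half the size of $T^*$. They fit two labels of depth $j+1$, which Algorithm 2 tries with the color of $o^*$. By induction both calls succeed, so $T'=T_1\cup T_2\cup\{o^*\}$ is recorded. Write
$$\Delta_i=z(T_i)-z(T_i^*),\quad\Delta'=\Delta_1+\Delta_2,\quad\xi=z(T^*)-\zeta,\quad\xi_1=z(T_1^*)-\zeta_1,$$
and let $\kappa=\kappa_j$ and $b=\lambda_j+2\kappa$. We have
$$\Phi(T)-\Phi(T^*)=\langle\pi,\Delta\rangle+(\lambda_j+\kappa)\big(\|\Delta\|^2+2\langle\Delta,\xi\rangle\big).$$
The cross term has absolute value at most $\kappa\|\Delta\|^2+36\|\xi\|^2/\kappa$. The same holds for $T'$ with $\Delta'$ in place of $\Delta$. Since $\Phi(T)\le\Phi(T')$,
$$\langle\pi,\Delta\rangle+\lambda_j\|\Delta\|^2\le\langle\pi,\Delta'\rangle+b\|\Delta'\|^2+72\|\xi\|^2/\kappa .$$
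Next, $\pi_2=\pi+2b(\Delta_1+\xi_1)$ and $b+\kappa=\lambda_{j+1}$. Hence
$$\begin{aligned}
\langle\pi,\Delta'\rangle+b\|\Delta'\|^2&=\langle\pi,\Delta_1\rangle+b\|\Delta_1\|^2+\langle\pi_2,\Delta_2\rangle+b\|\Delta_2\|^2-2b\langle\xi_1,\Delta_2\rangle\\
&\le\langle\pi,\Delta_1\rangle+\lambda_{j+1}\|\Delta_1\|^2+\langle\pi_2,\Delta_2\rangle+\lambda_{j+1}\|\Delta_2\|^2+36\|\xi_1\|^2/\kappa\\
&\le\sigma_{j+1}|z(T^*)|+36\|\xi_1\|^2/\kappa .
\end{aligned}$$
By (6), both $\|\xi\|^2$ and $\|\xi_1\|^2$ are at most $\delta_j|z(T^*)|$. This proves (7).

We call Algorithm 2 with $\pi=0$ on every label of depth 0 that contains all colors. For the right prime, $T^\circ$ fits one of these labels, and (7) gives (5). Among all resulting selections with $\chi\le c$, we output one that minimizes $\|(v-\mathbf 1)_+\|$.

**Running time.** The number of nonnegative integer vectors of dimension $a$ with sum at most $t$ is
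$$\binom{a+t}{a}=\sum_i\binom ai\binom ti\le\sum_i\frac{(at)^i}{(i!)^2}\le e^{2\sqrt{at}}.$$
At depth $j$, the vectors $g$ and $\zeta/\delta_j$ have sums at most $M\eta^{-2}(3/4)^j$. So the number $N_j$ of pairs $(g,\zeta)$ satisfies
$$\log N_j=O\big(d\eta^{-2}(3/4)^{j/2}\big),$$
and therefore $\prod_jN_j=2^{O(d/\eta^2)}$.

A call of depth $j$ makes at most $2pN_{j+1}^2$ recursive calls. The depth is at most $\log_2M+1$, because only $g=0$ is possible there. Also $(2p)^{\log_2M+1}=2^{O(\log^2(2d/\eta))}$. The total number of calls is thus $2^{O(d/\eta^2)}$. The loop over the options makes no recursive calls, and all numbers have polynomial length. ∎

The lemmas now combine into the main result.

**Theorem 3.** *There is a randomized PTAS for $Q|G=\textit{complete multipartite}|\sum w_jC_j$. For every feasible instance and every $\epsilon\in(0,1)$, it runs in time $f(\epsilon)\,n^{O(\epsilon^{-7})}|I|^{O(1)}$ and returns a feasible schedule. With probability at least $3/4$, this schedule has cost at most $(1+\epsilon)\mathrm{OPT}$.*

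*Proof.* Compute the lists of Lemma 2, and use the algorithm of Lemma 7 in Lemma 5. If no schedule is found, give each part one machine. With probability at least $3/4$ the ratio is $1+O(\epsilon)$. Dividing $\epsilon$ by an absolute constant gives the stated ratio. ∎

Repetition makes the failure probability exponentially small. We leave open whether the scheme can be derandomized when the number of parts is unbounded.
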